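# Efficient Portfolios for Conditional Value-at-Risk in a Brownian Market with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the payoffs $X$, with $\tilde E[X]=x_r$ and $x_d\le X\le x_u$, for which no other such payoff $Y$ satisfies

$$CVaR^P_\lambda(Y)\le CVaR^P_\lambda(X)\qquad\text{for all }\lambda\in(0,1)\text{ and all }P\in\mathcal P .$$

Here $-\infty<x_d<x_r<x_u\le\infty$, and the market is frictionless and driven by a Brownian motion $W$ under the pricing measure. The class $\mathcal P$ consists of the equivalent measures whose density is a convex functional of the path of $W$. It contains all mixtures of models with a deterministic, square-integrable market price of risk. The undominated payoffs are exactly the quasi-convex functionals of $W$, and every payoff is dominated by one of them. If $x_u<\infty$, every feasible worst-case mean-CVaR problem over a convex subfamily of $\mathcal P$ has a solution with at most three values, separated by nested convex sets of paths. No least favorable measure is required. Deterministic drifts alone give the same efficient set among continuous payoffs, but a counterexample shows that this fails for general measurable payoffs.

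**Key Words:** Conditional Value-at-Risk, drift uncertainty, stochastic dominance, Neyman-Pearson problem, complete class theorem, convexity on Wiener space

**JEL Classification:** G11, G32, D81

**Mathematics Subject Classification (2020):** 91G10, 62C07, 62C15, 60G15

## 1 Introduction to the Main Problem

Li and Xu [18] solved the continuous-time Markowitz problem in a complete market with Conditional Value-at-Risk (CVaR) in place of variance. In their main case, the optimal payoff is a *Three-Line Configuration*: it equals a floor, an intermediate level or a cap, according to the size of the likelihood ratio between the physical and the pricing measure. Their work builds on the Neyman-Pearson approach of Föllmer and Leukert [14] and Schied [23]. It was continued by Gao, Zhou, Li and Cao [15] and, for more general risk measures, by He, Jin and Zhou [16]. These solutions fit the description of efficient strategies due to Cox and Leland [8] and Dybvig [10]: terminal wealth should increase with the likelihood ratio.

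The likelihood ratio depends on the drift of the stocks, which is the part of the model that an investor knows least well. In this paper we ask what is left of the theory when the drift is unknown and may change over time. Which strategies can still be rejected, and does the Three-Line Configuration survive?

**Assumption 1.1** *On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\tilde P)$ with the usual conditions and $\mathcal F=\mathcal F_T$, $W$ is a $d$-dimensional Brownian motion. The interest rate $r$ is constant, trading is frictionless, and the stock prices satisfy*

$$dS_t=\operatorname{diag}(S_t)\,(r\mathbf 1\,dt+\sigma_t\,dW_t)$$

*with a predictable, locally square-integrable and invertible matrix $\sigma_t$.*

Thus $W$ is the observed process of cumulated standardized excess returns. For constant $\sigma$ it is an affine image of the log-price path. Let $x_0$ be the initial capital and $x_r=x_0e^{rT}$. For constants $-\infty<x_d<x_r<x_u\le\infty$, put

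$$\mathcal X=\{X:\ \tilde E[X]=x_r,\quad x_d\le X\le x_u\ a.s.\}.$$

A self-financing portfolio whose value is bounded below has $\tilde E[X_T]\le x_r$. If $X_T$ respects the bounds, it therefore lies below a member of $\mathcal X$. Conversely, any member of $\mathcal X$ that is a functional of $W$ can be replicated, by martingale representation. All the solutions we construct are of this kind, so completeness of the market is not needed.

Let $\mathbb W$ be the Banach space of continuous paths in $\mathbb R^d$ starting at $0$, with Wiener measure $\gamma$, and let $H=L^2([0,T];\mathbb R^d)$. For $\theta,v\in H$ write $W(\theta)=\int_0^T\theta_t\cdot dW_t$ and $\bar v_t=\int_0^tv_s\,ds$. The model with market price of risk $\theta$, which we call the drift, is

$$\frac{dP_\theta}{d\tilde P}=\exp\big(W(\theta)-\tfrac12|\theta|^2\big).$$

The investor knows only that $\theta$ belongs to a closed convex cone $\Theta\subset H$, $\Theta\ne\{0\}$. The main case is $\Theta=H$. Other choices are the nonnegative drifts or the constant drifts. A **hidden-drift model** is a mixture $\int P_\theta\,\pi(d\theta)$, where $\pi$ is a probability measure on $\Theta$. Examples are regime-switching and Ornstein-Uhlenbeck drifts that are independent of the return noise.

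Let $\Theta^\circ=\{v\in H:\langle v,\theta\rangle\le0\text{ for all }\theta\in\Theta\}$. A functional $F$ on $\mathbb W$ is **$\Theta$-monotone** if $F(\omega+\bar v)\le F(\omega)$ for all $\omega\in\mathbb W$ and $v\in\Theta^\circ$. For $\Theta=H$ this is no restriction.

**Definition 1.2** *$\mathcal P$ is the set of probability measures $P\sim\tilde P$ with $dP/d\tilde P=L(W)$ for a Borel, convex and $\Theta$-monotone functional $L:\mathbb W\to[0,\infty]$.*

This class contains all hidden-drift models (Lemma 2.1). It does not in general contain models in which returns revert to a mean.

By Rockafellar and Uryasev [22] and Legendre duality,

$$CVaR^P_\lambda(X)=\frac1\lambda\inf_{x\in\mathbb R}\big(E^P[(x-X)^+]-\lambda x\big),\qquad E^P[(x-X)^+]=\sup_{0<\lambda<1}\lambda\big(x+CVaR^P_\lambda(X)\big).\tag{1}$$

Hence $CVaR^P_\lambda(Y)\le CVaR^P_\lambda(X)$ holds for all $\lambda\in(0,1)$ if and only if

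$$E^P[(x-Y)^+]\le E^P[(x-X)^+]\quad\text{for all }x\in\mathbb R.\tag{2}$$

This is second-order stochastic dominance. It implies $E^P[Y]\ge E^P[X]$, and it is preserved when models are mixed.

**Definition 1.3** *For $X,Y\in\mathcal X$, we say that $Y$ **dominates** $X$, and write $Y\succeq X$, if (2) holds for every $P\in\mathcal P$. We call $X$ **efficient** if $Y\succeq X$ implies $Y=X$ a.s.*

Our **Main Problem** has two parts.

**Efficiency Problem:** Find all efficient payoffs.

**Worst-Case Problem:** Given a level $\lambda\in(0,1)$, a nonempty convex set $\mathcal R\subset\mathcal P$, a set $\mathcal M\subset\mathcal P$ and return targets $z(P)$, solve

$$\inf_{X\in\mathcal X}\ \sup_{P\in\mathcal R}CVaR^P_\lambda(X)\qquad\text{subject to}\quad E^P[X]\ge z(P)\ \text{ for all }P\in\mathcal M.\tag{3}$$

We will see that a payoff is efficient exactly when it is a quasi-convex, $\Theta$-monotone functional of the path. The reason is simple. If a payoff has a hump along a line of paths, some money can be moved from the hump to both sides by selling a butterfly. This transfers wealth from richer to poorer states, and it can be arranged to cost nothing and to lower the mean under no convex density. For a feasible problem (3) with $x_u<\infty$, the Three-Line Configuration survives, with two convex sets in place of the two likelihood ratio thresholds.

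The closest work in finance is by Schied [24] and by Bernard, Junike, Lux and Vanduffel [1]. The latter find the cheapest payoff whose law dominates one target law in every model. Both papers assume a least favorable measure, which reduces the problem to a single model. We make no such assumption, and we compare payoffs model by model. Bernard and Sturm [2] study efficiency for a known $P$ and many pricing measures. A Bayesian utility maximizer is known to choose an increasing function of a mixture likelihood ratio (Lakner [17]), which is one kind of quasi-convex payoff.

The idea of looking for convex sets comes from statistics. Birnbaum [3] showed that tests with convex acceptance regions form a complete class in finite-dimensional exponential families; see also Matthes and Truax [20] and, for cones, Eaton [11]. Stein [25] proved admissibility by sending the parameter to infinity, and we use his argument in Theorem 2.8. For two-valued payoffs and finite-dimensional $\Theta$, our characterization is essentially a translation of their results.

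Here we treat arbitrary payoffs and an unknown drift *path*, and both classical arguments break down. Indicators of convex sets are no longer weakly closed: balls of probability $1/2$ in more and more coordinates converge weakly to the constant $1/2$. Moreover, a convex set of paths need not be almost surely an intersection of half-spaces. Propositions 2.3 and 2.4 overcome these two obstacles, and Theorem 2.9 shows that the second one changes the answer.

Section 2 states the results, Section 3 proves them, and Section 4 lists open questions.

## 2 Solution to the Main Problem

### 2.1 The Efficiency Problem: $x_u\le\infty$

**Lemma 2.1** *Every hidden-drift model belongs to $\mathcal P$.*

**Definition 2.2** *A payoff $X$ is **$\Theta$-quasi-convex** if $X=F(W)$ a.s. for a Borel, $\Theta$-monotone functional $F:\mathbb W\to[x_d,x_u]$ such that*

$$F(\alpha\omega+(1-\alpha)\omega')\le\max\{F(\omega),F(\omega')\}\qquad\text{for all }\omega,\omega'\in\mathbb W,\ \alpha\in(0,1).\tag{4}$$

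*When $\Theta=H$ we simply say quasi-convex.*

The first step is a Neyman-Pearson lemma with arbitrarily many shortfall constraints. It requires no constraint qualification.

**Proposition 2.3** *Let $(P_i,x_i,b_i)_{i\in I}$ be any family in $\mathcal P\times\mathbb R\times\mathbb R$ such that*

$$K=\{Y\in\mathcal X:\ E^{P_i}[(x_i-Y)^+]\le b_i\ \text{ for all }i\in I\}$$

*is not empty. Let $\theta_0\in\Theta\setminus\{0\}$. Let $u$ be bounded, concave and $C^1$ on $[x_d,x_u]\cap\mathbb R$, with $u'>0$.*

1. *$E^{P_{\theta_0}}[u(Y)]$ has a unique maximizer over $K$, and this maximizer is $\Theta$-quasi-convex.*
2. *Suppose $x_u<\infty$, $u(y)=y$, and all $x_i$ lie in a finite set $\Gamma\subset[x_d,x_u]$. Then the functional $F$ representing the maximizer can be chosen with values in $\Gamma\cup\{x_d,x_u\}$.*

The second step is the converse.

**Proposition 2.4** *Every $\Theta$-quasi-convex $X\in\mathcal X$ is efficient.*

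**Theorem 2.5 (Solution to the Efficiency Problem)** *Under Assumption 1.1, a payoff $X\in\mathcal X$ is efficient if and only if it is $\Theta$-quasi-convex. If it is not, there is a $\Theta$-quasi-convex, hence replicable, $Y\in\mathcal X$ such that for every $P\in\mathcal P$*

$$E^P[Y]\ge E^P[X],\qquad CVaR_\lambda^P(Y)\le CVaR^P_\lambda(X)\quad\text{for all }\lambda\in(0,1),$$

*and for every $P\in\mathcal P$ the second inequality is strict for some $\lambda$.*

The same $Y$ serves for all models and all levels. Consequently, any criterion that respects second-order dominance model by model can be optimized over $\Theta$-quasi-convex payoffs alone. This includes the worst-case, Bayesian and regret versions of concave expected utility and of mixtures of CVaRs, over any subfamily of $\mathcal P$.

Convexity of the densities is exactly the condition needed: no further equivalent model can be added.

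**Proposition 2.6** *Let $\Theta=H$, $x_d=0$, $x_u=\infty$ and $P\sim\tilde P$. Suppose that for every $X\in\mathcal X$ some quasi-convex $Y\in\mathcal X$ satisfies (2) under $P$ and under all $P_\theta$. Then $P\in\mathcal P$.*

### 2.2 The Worst-Case Problem: $x_u<\infty$

A **Convex Three-Line Configuration** at level $x\in[x_d,x_u]$ is a payoff

$$X^*=x_d\mathbb I_A+x\,\mathbb I_B+x_u\mathbb I_D,\qquad A=\{W\in C_1\},\quad B=\{W\in C_2\setminus C_1\},\quad D=\{W\notin C_2\},$$

where $C_1\subset C_2\subset\mathbb W$ are convex Borel sets that are stable under adding $\bar v$ for $v\in\Theta^\circ$. Some of $A,B,D$ may be empty.

**Theorem 2.7 (Solution to the Worst-Case Problem)** *Let $x_u<\infty$.*

1. *For every $X\in\mathcal X$ and $x\in[x_d,x_u]$ there is a Convex Three-Line Configuration $X^*\in\mathcal X$ at level $x$ such that*
$$E^P[X^*]\ge E^P[X]\quad\text{and}\quad E^P[(x-X^*)^+]\le E^P[(x-X)^+]\qquad\text{for all }P\in\mathcal P.$$
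2. *If problem (3) is feasible, it has an optimal solution that is a Convex Three-Line Configuration.*

With $x=x_d=0$ and $x_u=1$, part 1 extends Birnbaum's complete class theorem to the white noise model. Every test of $\theta=0$ is matched or beaten at all $\theta\in\Theta$ by a nonrandomized test of the same size with a convex acceptance region.

### 2.3 Comparison under Deterministic Drifts

Call $X\in\mathcal X$ **efficient for deterministic drifts** if no other $Y\in\mathcal X$ satisfies (2) for all $P_\theta$, $\theta\in\Theta$. It is equivalent to use all hidden-drift models. This property implies efficiency, and in the usual cases the two notions agree.

**Theorem 2.8** *Let $X\in\mathcal X$.*

1. *Suppose $\Theta$ spans a finite-dimensional space $V$ with orthonormal basis $(e_i)$, and put $Z=\sum_iW(e_i)e_i$. The following are equivalent:*
   - *$X$ is efficient;*
   - *$X$ is efficient for deterministic drifts;*
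   - *$X=f(Z)$ a.s., where $f$ is Borel and quasi-convex on $V$, and $f(z+v)\le f(z)$ for all $z\in V$ and $v\in\Theta^\circ\cap V$.*
2. *Suppose $\Theta=H$ and $X=F(W)$. If $F$ is lower semicontinuous and satisfies (4), then $X$ is efficient for deterministic drifts. If $X$ is efficient, then (4) holds whenever $F$ is continuous at the three paths involved. In particular, for continuous $F$ both notions of efficiency are equivalent to (4).*

For one stock with a constant nonnegative drift, part 1 gives the nondecreasing functions of $W_T$, as in [8] and [10]. For $d$ stocks with an unknown constant drift vector, it gives the quasi-convex functions of $W_T$.

The regularity assumption in part 2 cannot be removed.

**Theorem 2.9** *Let $\Theta=H$, $x_d=0$ and $x_u=\infty$. There are two different quasi-convex payoffs $X,Y\in\mathcal X$ such that (2) holds in every hidden-drift model.*

**Example 2.10 (Strategies in the Black-Scholes Model)** Let $\sigma$ be constant, $\Theta=H$, $x_d=0$ and $x_u=\infty$. In (a)–(e) there is one stock, and $R_t=\sigma W_t-\sigma^2t/2$ is its discounted log-return. Options are scaled to cost $x_0$. Dybvig [10] showed that stop-loss, lock-in and rolled-over portfolio insurance all waste money when the drift is a known constant. An unknown drift separates them.

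(a) *Stop-loss is dominated.* Hold the stock until $R$ reaches $-b<0$, and cash afterwards. Take two paths of $R$ that vanish except for one dip to $-3b/2$, with the dips in disjoint time intervals before $T$. Both pay $x_re^{-b}$, while their midpoint pays $x_r$. By Theorems 2.8 and 2.5, a single strategy improves on stop-loss in every hidden-drift model, including those with persistent bear regimes.

(b) *Lock-in and rolled-over insurance are efficient,* even for deterministic drifts. Lock-in sells the stock when $R$ reaches $b>0$. It has a version whose nontrivial sublevel sets are the closed convex sets $\{\max_tR_t\le b,\ R_T\le c\}$. Rolled-over insurance pays a multiple of $\prod_i\max\{k,e^{R_{t_i}-R_{t_{i-1}}}\}$, which is continuous and log-convex.

(c) *The arithmetic Asian call is efficient, and the put is dominated.* The call is convex in the path. For the put, take a path on which it is in the money, and add plus or minus a large multiple of a path that takes both signs. The put vanishes at both ends of this segment.

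(d) *Exponentially weighted trend following is efficient at moderate exposure.* Let $dX_t=X_t(r\,dt+\pi_t\,dW_t)$ with $\pi_t=\beta\int_0^te^{-\alpha(t-s)}dW_s$ and $0<\beta\le2\alpha$. Novikov's condition on short intervals gives $X_T\in\mathcal X$. By Itô's formula,

$$\log\frac{X_T}{x_r}=\frac{\pi_T^2}{2\beta}-\frac{\beta T}2+\Big(\frac\alpha\beta-\frac12\Big)\int_0^T\pi_t^2\,dt,$$

which is continuous and convex in the path.

(e) *Fixed-window trend following is dominated.* Take instead $\pi_t=\beta(W_t-W_{(t-\ell)^+})$ with $\beta>0$ and $0<\ell<T$. Under the shift $W\to W+s\bar v$, $\log X_T$ changes a.s. by a quadratic polynomial in $s$. Its leading coefficient is at most

$$\frac\beta2\iint\mathbb I_{\{|t-t'|\le\ell\}}v_tv_{t'}\,dt\,dt'.$$

Let $v$ consist of three narrow bumps of masses $1,-1,1$, with neighboring bumps less than $\ell$ apart and the outer ones more than $\ell$ apart. The bound equals $-\beta/2$. So $X_T$ tends to $0$ a.s. as $s\to\pm\infty$ through the integers. Since $X_T>0$ and shifts by $\bar v$ preserve null sets, $X_T$ is not quasi-convex.

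(f) *Two separate Three-Line portfolios are jointly dominated.* Let $d=2$ and $X=f_1(W_T^1)+f_2(W_T^2)$, where $f_1,f_2$ are nonconstant nondecreasing functions with finitely many values. If $f_i$ jumps at $b_i$, then for small $\epsilon$ inequality (4) fails at the midpoint of $(b_1-\epsilon,b_2+3\epsilon)$ and $(b_1+3\epsilon,b_2-\epsilon)$.

## 3 Proofs

Throughout, $\Phi$ is the standard normal distribution function. We use the Komlós lemma in the form of [9, Lemma A1.1]: a sequence $(Y_n)$ that is uniformly bounded below has convex combinations $Y_n'\in\operatorname{conv}(Y_n,Y_{n+1},\dots)$ that converge a.s., possibly to $+\infty$.

PROOF OF LEMMA 2.1. Let $\theta^n$ be the step function of averages of $\theta$ over the $n$-th dyadic partition. Set

$$L_\theta(\omega)=\limsup_n\exp\Big(\int_0^T\theta^n\cdot d\omega-\tfrac12|\theta|^2\Big).$$

By martingale convergence, $L_\theta(W)=dP_\theta/d\tilde P$ a.s. The function $L_\theta(\omega)$ is jointly Borel and convex in $\omega$, and $L_\theta(\omega+\bar v)=e^{\langle\theta,v\rangle}L_\theta(\omega)$. Hence $\int L_\theta\,\pi(d\theta)$ has the required properties. ◇

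The next lemma replaces the finite-dimensional compactness of convex sets.

**Lemma 3.1** *Fix $\theta_0\neq0$ and $a>0$. As $\epsilon\downarrow0$,*

$$\gamma\big(|aL_{\theta_0}+\Lambda-c|\le\epsilon\big)\to0$$

*uniformly over $c\in\mathbb R$ and all convex Borel $\Lambda:\mathbb W\to[0,\infty]$.*

PROOF. Put $e=\theta_0/|\theta_0|$ and write $W=Z\bar e+W^\perp$, where $Z=W(e)$ is standard normal and independent of $W^\perp$. Given $W^\perp$, we have $aL_{\theta_0}+\Lambda=\varphi(Z)$ a.s., where

$$\varphi(s)=ae^{|\theta_0|s-|\theta_0|^2/2}+\Lambda(s\bar e+W^\perp).$$

On $[-R,R]$, the function $\varphi(s)-ms^2/2$ is convex for some $m=m(a,\theta_0,R)>0$. If $s_1<s_2<s_3$ lie in the set $\{|\varphi-c|\le\epsilon\}\cap[-R,R]$, it follows that $\frac m2(s_2-s_1)(s_3-s_2)\le2\epsilon$. Every point of this set is therefore within $2\sqrt{\epsilon/m}$ of its infimum or its supremum. The probability in question is at most $2\Phi(-R)+4\sqrt{\epsilon/m}$. ◇

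PROOF OF PROPOSITION 2.3. Let $L_i$ be a convex, $\Theta$-monotone density of $P_i$, and put $J(Y)=\tilde E[L_{\theta_0}(W)u(Y)]$. For each $Y\ge x_d$, the quantity $\tilde E[L(W)(x-Y)^+]-b$ is continuous in $(L,x,b)$ on the separable space $L^1(\gamma)\times\mathbb R^2$. We may therefore assume $I=\{1,2,\dots\}$.

We also relax the capital constraint in $K$ to $\tilde E[Y]\le x_r$. This does not change the maximizers, because if $\tilde E[Y]<x_r$, then $\min\{Y+\epsilon,x_u\}$ is feasible and strictly better for small $\epsilon$.

*Step 1: finitely many constraints.* Let $\mathcal D$ be the set of integrable $Y$ with $x_d\le Y\le x_u$, and

$$K_n=\{Y\in\mathcal D:\ \tilde E[Y]\le x_r,\quad E^{P_i}[(x_i-Y)^+]\le b_i+1/n\ \text{ for }i\le n\}.$$

These convex sets decrease to $K$. They are closed under a.s. convergence, by Fatou's lemma and bounded convergence. The functional $J$ is concave and continuous under a.s. convergence. By the Komlós lemma, $J$ has a maximizer $Y_n$ over $K_n$. Applying the lemma to the sequence $(Y_n)$ shows that $J$ has a maximizer over $K$, and that

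$$J(Y_n)\downarrow\max_KJ.\tag{5}$$

*Step 2: the shape of $Y_n$.* For $Y\in K$ and small $\epsilon>0$, the payoff $(1-\epsilon)Y+\epsilon x_d$ satisfies the $n+1$ constraints of $K_n$ strictly. The Lagrange multiplier theorem [19, §8.3] gives $c_n,\beta_{ni}\ge0$, satisfying complementary slackness, such that $Y_n$ maximizes $\tilde E[g_n(W,Y)]$ over $\mathcal D$, where

$$g_n(\omega,y)=L_{\theta_0}(\omega)u(y)-c_ny-\sum_{i\le n}\beta_{ni}L_i(\omega)(x_i-y)^+.$$

Replacing $Y_n$ by a rational constant on an arbitrary event shows that $Y_n$ a.s. maximizes the concave function $g_n(W,\cdot)$. The right derivative of this function is

$$M_n(\omega,y)=u'(y)L_{\theta_0}(\omega)+\sum_{i\le n:\ x_i>y}\beta_{ni}L_i(\omega)-c_n .$$

With $0\cdot\infty=0$, this formula defines $M_n$ for all $\omega$. It is convex and $\Theta$-monotone in $\omega$, and nonincreasing and right-continuous in $y$. Put

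$$F_n(\omega)=\inf\{y\in[x_d,x_u):M_n(\omega,y)\le0\},\qquad\inf\emptyset=x_u .$$

Then $\{F_n\le y\}=\{M_n(\cdot,y)\le0\}$ for $y\in[x_d,x_u)$. So $F_n$ is Borel, is $\Theta$-monotone and satisfies (4).

For fixed $y$ we have $Y_n>y$ a.s. on $\{M_n(W,y)>0\}$, and $Y_n\le y$ a.s. on $\{M_n(W,y)<0\}$. The remaining event is null by Lemma 3.1. Hence $Y_n=F_n(W)$ a.s.

*Step 3: strong convergence.* Let $Y$ be any maximizer over $K$. By complementary slackness and the feasibility of $Y$,

$$J(Y_n)-J(Y)\ \ge\ \tilde E[g_n(W,Y_n)-g_n(W,Y)]=\int_{x_d}^{x_u}\tilde E\Big[|M_n(W,y)|\,\big|\mathbb I_{\{Y_n>y\}}-\mathbb I_{\{Y>y\}}\big|\Big]dy.$$

Call the last integrand $\delta_n(y)$. By (5), along a subsequence, $\delta_n(y)\to0$ for almost every $y$. For every $\epsilon>0$,

$$\tilde P\big(\{Y_n>y\}\triangle\{Y>y\}\big)\le\frac{\delta_n(y)}\epsilon+\gamma\big(|M_n(\cdot,y)|\le\epsilon\big).$$

By Lemma 3.1 with $a=u'(y)$, the last term tends to $0$ with $\epsilon$, uniformly in $n$. Thus the left side tends to $0$ for a dense set of $y$. It follows that $Y_n\to Y$ in probability along the subsequence.

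One subsequence can be chosen for any two maximizers, which proves uniqueness. Along a further subsequence the convergence is almost sure. The functional $F=\limsup F_n$, taken along it, is Borel, is $\Theta$-monotone, satisfies (4), and represents $Y$.

In part 2, $M_n(\omega,\cdot)$ is a step function with jumps only in $\Gamma$. So $F_n$, and hence $F$, takes values in $\Gamma\cup\{x_d,x_u\}$. ◇

For the converse we need three facts about Borel sets $A_0,A_1,A_2\subset\mathbb W$ of positive measure. Write $Q(A)=\Phi^{-1}(\gamma(A))$.

- **(G1)** If $\alpha A_0+(1-\alpha)A_1\subset A_2$ with $0<\alpha<1$, then $Q(A_2)\ge\alpha Q(A_0)+(1-\alpha)Q(A_1)$. This is Ehrhard's inequality, proved for Borel sets of $\mathbb R^n$ by Borell [7]. It passes to $\mathbb W$ by taking compact subsets of $A_0,A_1$ and projecting onto finitely many dyadic times.
- **(G2)** If $A_0+\{\bar v:|v|\le s\}\subset A_1$, then $Q(A_1)\ge Q(A_0)+s$. This is the Gaussian isoperimetric inequality [6].
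- **(G3)** $Q(A_0+\bar v)\ge Q(A_0)-|v|$. This is the Neyman-Pearson lemma for a Gaussian shift.

We also use the Ornstein-Uhlenbeck operators

$$T_\rho f(\omega)=\int f\big(\rho\omega+\sqrt{1-\rho^2}\,\omega'\big)\,\gamma(d\omega'),\qquad0<\rho<1.$$

They are self-adjoint Markov operators on $L^2(\gamma)$, with $T_\rho=T_{\sqrt\rho}^2$ and $T_\rho f\to f$ as $\rho\uparrow1$; see [5].

PROOF OF PROPOSITION 2.4. Let $X=F(W)$ as in Definition 2.2, and let $Y\succeq X$. Fix $x\in(x_d,x_u)$ and let $C=\{F<x\}$. We claim that

$$Y\ge x\quad\text{a.s. on }\{W\notin C\}.\tag{6}$$

Applying (6) to all rational $x$ gives $Y\ge X$. Since $\tilde E[Y]=\tilde E[X]$, this gives $Y=X$.

If $\gamma(C)=0$, then (6) follows from (2) with $P=\tilde P$. Otherwise put

$$p_\rho=T_\rho\mathbb I_C,\qquad\psi_\rho=-\Phi^{-1}(p_\rho),\qquad \Lambda_\rho=1+e^{\psi_\rho}.$$

We show that $\Lambda_\rho$ is a multiple of a density in $\mathcal P$ whose integral over $C$ stays bounded, and which tends to infinity off $C$.

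We have $p_\rho(\omega)=\gamma(A_\omega)$ with $A_\omega=(C-\rho\omega)/\sqrt{1-\rho^2}$. Since $C$ is convex,

$$\alpha A_\omega+(1-\alpha)A_{\omega'}\subset A_{\alpha\omega+(1-\alpha)\omega'},$$

so $\Lambda_\rho$ is convex by (G1). It is $\Theta$-monotone because $C+\bar v\subset C$ for $v\in\Theta^\circ$.

By (G3), $\psi_\rho(\omega+\bar v)\le\psi_\rho(\omega)+k|v|$ with $k=\rho/\sqrt{1-\rho^2}$. Since $\int p_\rho\,d\gamma>0$, there are real $m$ and $a$ with $\gamma(\psi_\rho\le m)\ge\Phi(a)$. Then (G2) gives $\gamma(\psi_\rho>m+ks)\le\Phi(-a-s)$ for $s>0$. So $\Lambda_\rho$ is integrable, and after normalization it defines a member of $\mathcal P$.

Next, for $\epsilon>0$ let $A=C\cap\{p_\rho\le\epsilon\}$. Then

$$\gamma(A)^2\le\|T_{\sqrt\rho}\mathbb I_A\|_2^2=\int_AT_\rho\mathbb I_A\,d\gamma\le\int_Ap_\rho\,d\gamma\le\epsilon\,\gamma(A).$$

Hence $\gamma(C\cap\{\psi_\rho\ge s\})\le\Phi(-s)$ for all real $s$, and $\int_Ce^{\psi_\rho}d\gamma\le\sqrt e$. The variable $(x-X)^+$ vanishes off $\{W\in C\}$, so (2) yields

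$$\tilde E[\Lambda_\rho(W)(x-Y)^+]\le\tilde E[\Lambda_\rho(W)(x-X)^+]\le(x-x_d)(1+\sqrt e).$$

Along a sequence $\rho\uparrow1$ we have $p_\rho\to0$, and thus $\Lambda_\rho\to\infty$, almost everywhere off $C$. Fatou's lemma now proves (6). ◇

PROOF OF THEOREM 2.5. Apply Proposition 2.3 with $u(y)=-e^{-y}$ to $K=\{Y\in\mathcal X:Y\succeq X\}$. This gives a $\Theta$-quasi-convex $\hat X\succeq X$. If $X$ is efficient, then $X=\hat X$. Proposition 2.4 is the converse.

If $X$ is not efficient, then $\hat X\ne X$. By convexity, $X'=(X+\hat X)/2$ dominates $X$. Let $Y\succeq X'$ be $\Theta$-quasi-convex. Since $e^{-y}=\int(x-y)^+e^{-x}dx$, inequality (2) and strict convexity give

$$E^P[e^{-Y}]\le E^P[e^{-X'}]<\tfrac12E^P[e^{-X}]+\tfrac12E^P[e^{-\hat X}]\le E^P[e^{-X}]$$

for every $P\in\mathcal P$. By (1), the CVaRs of $X$ and $Y$ under $P$ cannot agree at all levels. ◇

PROOF OF PROPOSITION 2.6. Let $P'$ be a mixture of $P$ and some $P_\theta$, with density $L'$. Choose $c$ so that $X=c\sqrt{L'}\in\mathcal X$, and let $Y$ be as in the hypothesis. Then (2) holds under $P'$. Since $1/y=\int_0^\infty2x^{-3}(x-y)^+dx$, we get $E^{P'}[1/Y]\le E^{P'}[1/X]<\infty$. On the other hand,

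$$\frac1Y\ge\frac1X-\frac{Y-X}{X^2},$$

with equality only where $Y=X$, and the last term has $P'$-mean zero. So $Y=X$, and $L'$ is a.s. a quasi-convex functional of $W$.

In particular $dP/d\tilde P=L(W)$ for a Borel functional $L$, and $L+n(L_{\theta/n}-1)$ has a quasi-convex version for all $\theta$ and $n$. Fix $v_0\ne v_1$ in $H$ and $v=\alpha v_0+(1-\alpha)v_1$. Shifts by $\bar v,\bar v_0,\bar v_1$ preserve null sets, so letting $n\to\infty$ gives

$$L(\omega+\bar v)+\langle\theta,v\rangle\le\max_{i=0,1}\big\{L(\omega+\bar v_i)+\langle\theta,v_i\rangle\big\}\quad\text{for a.e. }\omega.$$

Outside one null set this holds for all rational multiples $\theta$ of $v_1-v_0$, hence for all real multiples. Choose the multiple that makes the two terms on the right equal. Then

$$L(\omega+\bar v)\le\alpha L(\omega+\bar v_0)+(1-\alpha)L(\omega+\bar v_1)\quad\text{for a.e. }\omega.$$

Feyel and Üstünel [13, Theorem 4.3] proved that a functional with this property, for all $v_0,v_1$ and $\alpha$, has a Borel convex version on $\mathbb W$. The positive part of that version shows that $P\in\mathcal P$. ◇

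PROOF OF THEOREM 2.7. The inequality $E^P[Y]\ge E^P[X]$ is the shortfall constraint at the threshold $x_u$. Part 1 therefore follows from part 2 of Proposition 2.3, with $\Gamma=\{x,x_u\}$, $C_1=\{F\le x_d\}$ and $C_2=\{F\le x\}$.

For part 2, the infimum in (1) can be restricted to the compact interval $[x_d,x_u]$. The function minimized there is convex and continuous in $x$ and affine in $P$. Since $\mathcal R$ is convex, the minimax theorem [12] gives

$$\lambda\sup_{P\in\mathcal R}CVaR^P_\lambda(X)=\min_{x\in[x_d,x_u]}U(x,X),\qquad U(x,X)=\sup_{P\in\mathcal R}E^P[(x-X)^+]-\lambda x.$$

The function $U$ is jointly convex, and lower semicontinuous under convergence of $x$ and a.s. convergence of $X$. The feasible set is convex and closed under a.s. convergence. By the Komlós lemma, $U$ has a minimizer $(x,X)$ with $X$ feasible. The configuration $X^*$ from part 1 is feasible and satisfies $U(x,X^*)\le U(x,X)$, so it is optimal. ◇

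PROOF OF THEOREM 2.8. We begin with Stein's argument. Suppose that each event $\{X\le x\}$ is a.s. a countable intersection of half-spaces $\{W(\theta)\le c\}$ with $\theta\in\Theta$. Let $Y\in\mathcal X$ satisfy (2) for all deterministic drifts. For each such half-space and all $s>0$,

$$\tilde E\big[e^{s(W(\theta)-c)}(x-Y)^+\big]\le\tilde E\big[e^{s(W(\theta)-c)}(x-X)^+\big]\le(x-x_d)^+.$$

Letting $s\to\infty$ gives $Y\ge x$ a.s. on $\{W(\theta)>c\}$. Hence $Y\ge x$ a.s. on $\{X>x\}$, so $Y\ge X$ and $Y=X$. Thus $X$ is efficient for deterministic drifts.

*Part 1.* Let $X=F(W)$ be efficient, with $F$ as in Definition 2.2. Write $W=\bar Z+W^\perp$ with independent summands. Since $V^\perp\subset\Theta^\circ$, the functional $F$ is invariant under the Cameron-Martin shifts of $W^\perp$. By the zero-one law [5, §2.5], $F(\bar z+W^\perp)$ is a.s. constant for each $z\in V$. By Fubini's theorem there is a path $\omega^\perp$ such that $f(z)=F(\bar z+\omega^\perp)$ satisfies $X=f(Z)$ a.s. This $f$ has the stated properties.

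Now let $X=f(Z)$ with such an $f$. A nonempty sublevel set of $f$ is convex, so it differs from its closure by a null set. The closure is a countable intersection of half-spaces. It is stable under adding $\Theta^\circ\cap V$, so their normals lie in $\Theta$ by the bipolar theorem. The empty set and $V$ are covered by the normal $\theta=0$. Hence Stein's argument applies. The remaining implication is trivial.

*Part 2.* A closed convex subset of the separable space $\mathbb W$ is a countable intersection of closed half-spaces. Every continuous linear functional of $W$ is a.s. of the form $W(\theta)$. This proves the first assertion.

Suppose that (4) fails at three points of continuity $\omega'$, $\omega$ and $\alpha\omega+(1-\alpha)\omega'$. Choose $v\in H$ with $\bar v$ close to $\omega-\omega'$. Then

$$F(w+\alpha\bar v)>\max\{F(w),F(w+\bar v)\}$$

for all $w$ in a ball around $\omega'$. This ball has positive measure, and the shifts preserve null sets. So $F$ has no quasi-convex version, and $X$ is not efficient by Theorem 2.5. ◇

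The counterexample of Theorem 2.9 changes infinitely many coordinates at once. The gains from the many small coordinates will outweigh the possible losses from the few large ones. We first study a single coordinate.

From now on $Z$ is a standard normal variable, and $k_s$ is the ratio of the $N(0,s)$ density to the $N(0,1)$ density. Put

$$g(w)=\sqrt{1+w^2},\qquad h=(1-2k_{3/4}+k_{1/2})+\beta(1-k_{3/4}).$$

The function $E[k_s(Z)g(Z)]=E\sqrt{1+sZ^2}$ is strictly concave in $s$. We can therefore fix $\beta>0$ so small that

$$\kappa:=-E[h(Z)g(Z)]>0.$$

Since $E[k_s(\vartheta+Z)]=e^{-(1-s)\vartheta^2/2}$, we have

$$E[h(\vartheta+Z)]=(1-e^{-\vartheta^2/8})^2+\beta(1-e^{-\vartheta^2/8}).\tag{7}$$

The function $h$ is bounded and even, and its derivatives have Gaussian decay. So for all small $t\ge0$, the function $f_t=g+th$ satisfies $f_t\ge0$, $|f_t'|\le2$ and $0<f_t''\le2$. For such $t$, for $a\in[0,1/4]$ and for $\vartheta\in\mathbb R$, let $\mu_{\vartheta,a,t}$ be the probability measure with density proportional to $\exp(af_t(w)-(w-\vartheta)^2/2)$.

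**Lemma 3.2** *For every sufficiently small $\epsilon>0$ the following holds. Let $a,t\in[0,\epsilon]$, $\vartheta\in\mathbb R$ and $\mu=\mu_{\vartheta,a,t}$. Let $G\ge0$ be bounded, $C^1$, nonincreasing and log-concave, with $-e^{-ay}G'(y)$ nonincreasing. If $\mu(-G'(f_t))\le\epsilon\,\mu(G(f_t))$, then*

$$\mu\big((h-\mu_{0,a,t}(h))\,G(f_t)\big)\ge\frac\kappa2\,\mu(-G'(f_t)).\tag{8}$$

PROOF. We need two estimates. First, $\mu_{\vartheta,a,t}(h)$ is even in $\vartheta$. As $a\to0$ it converges to (7) uniformly in $\vartheta$ and $t$, because $f_t$ is 2-Lipschitz and $h$ is bounded. Its second derivative in $\vartheta$ converges uniformly in $t$ and $|\vartheta|\le1$. Hence for some $b>0$ and all small $a$,

$$\mu_{\vartheta,a,t}(h)-\mu_{0,a,t}(h)\ge b\min\{\vartheta^2,1\}.\tag{9}$$

Second, the log-density of $\mu$ has second derivative at most $-1/2$. So the mass beyond any point $w$, on the side away from the mode, is at most $\sqrt\pi$ times the density at $w$. Integrating $\varphi'$ from the mode gives

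$$\mu(|\varphi-\mu(\varphi)|)\le2\sqrt\pi\,\mu(|\varphi'|)\tag{10}$$

for bounded $C^1$ functions $\varphi$.

Suppose that (8) fails along a sequence $\epsilon_j\to0$, for data $a_j,t_j,\vartheta_j,\mu_j,G_j$. Write $f_j=f_{t_j}$. Necessarily $\mu_j(G_j(f_j))>0$, and we normalize it to $1$. Then $r_j=\mu_j(-G_j'(f_j))\to0$. By (9),

$$b\min\{\vartheta_j^2,1\}+\operatorname{Cov}_{\mu_j}(h,G_j(f_j))<\kappa r_j/2.\tag{11}$$

By (10), $\mu_j(|G_j(f_j)-1|)\le4\sqrt\pi\,r_j$, so the covariance is $O(r_j)$. It follows from (11) that $r_j>0$ and $\vartheta_j\to0$.

The law of $f_j$ under $\mu_j$ converges to that of $g(Z)$, which charges every open interval in $(1,\infty)$. Since $G_j$ is monotone, $G_j(y)\to1$ for all $y>1$. Log-concavity gives $G_j(0)\le G_j(2)^2/G_j(4)\to1$. Thus $G_j\to1$ locally uniformly on $[0,\infty)$.

Put $q_j=-G_j'/r_j$. Log-concavity and the monotonicity assumption on $G_j'$ give

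$$q_j(0)\,\frac{G_j(y)}{G_j(0)}\le q_j(y)\le q_j(0)\,e^{a_jy},\qquad y\ge0.$$

Since $\mu_j(q_j(f_j))=1$, we obtain $q_j(0)\to1$, and then $q_j\to1$ locally uniformly on $[0,\infty)$. Consequently

$$\frac{G_j(0)-G_j(f_j)}{r_j}=\int_0^{f_j}q_j(y)\,dy\to g$$

pointwise, with the bound $2f_je^{f_j}$ for large $j$. By dominated convergence, $\operatorname{Cov}_{\mu_j}(h,G_j(f_j))/r_j\to\kappa$. This contradicts (11). ◇

PROOF OF THEOREM 2.9. Fix $\epsilon$ as in Lemma 3.2. Choose $M>2$ large, and then $\alpha\in(1/2,3/4)$ close to $1/2$, so that

$$\frac{\kappa\epsilon}2\int_2^My^{-2\alpha}dy\ge8\|h\|_\infty.\tag{12}$$

Put $a_k=\epsilon k^{-\alpha}$. Let $\zeta_1,\zeta_2,w_1,w_2,\dots$ be the variables $W(e)$, where $e$ runs through an orthonormal basis of $H$ consisting of smooth functions. They are continuous linear functionals of the path. For $t\in[0,\epsilon]$ and $n\ge2$ define

$$X^{n,t}=\frac{x_r}2\,e^{(\zeta_1^2+\zeta_2^2)/4}\prod_{k\le n}\frac{e^{a_kf_t(w_k)}}{E[e^{a_kf_t(Z)}]}.$$

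This is a convex functional of the path, with $\tilde E[X^{n,t}]=x_r$.

Since $\sum a_k^2<\infty$, the product is a martingale in $n$ that is bounded in $L^2(\tilde P)$ uniformly in $t$, and its logarithm converges a.s. The factor in front is integrable and independent of the product. So $X^{n,t}$ converges a.s. and in $L^1(\tilde P)$ to a positive quasi-convex payoff $X^t\in\mathcal X$. By independence and the Cauchy-Schwarz inequality,

$$\sup_{n,t}E^{P_\theta}[X^{n,t}]<\infty\qquad\text{for each }\theta\in H.\tag{13}$$

Up to an additive constant, $\log(X^\epsilon/X^0)=\epsilon\sum_ka_kh(w_k)$, which is not constant. We show that $Y=X^\epsilon$ and $X=X^0$ satisfy (2) under every $P_\theta$.

Fix $\theta$, $x>0$, $n$ and $t$. Let $\hat P$ be the probability measure with $d\hat P/dP_\theta$ proportional to $X^{n,t}$. Under $\hat P$ the coordinates are independent. Each $w_k$ has law $\mu_{\vartheta_k,a_k,t}$, where $\vartheta_k$ is the corresponding coordinate of $\theta$, and $\zeta_1,\zeta_2$ are normal with variance $2$. Put

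$$\Sigma=\frac{\zeta_1^2+\zeta_2^2}4+\sum_{k\le n}a_kf_t(w_k),$$

so that $\{X^{n,t}\le x\}=\{\Sigma\le c\}$ for a constant $c$. The law of $\Sigma$ has no atoms. Differentiating under the expectation gives

$$-\frac d{dt}E^{P_\theta}[(x-X^{n,t})^+]=E^{P_\theta}[X^{n,t}]\cdot\Delta,\qquad\Delta=\sum_{k\le n}a_k\hat E\big[(h(w_k)-\mu_{0,a_k,t}(h))\,\mathbb I_{\{\Sigma\le c\}}\big].\tag{14}$$

Let $\Psi$ and $\Psi_k$ be the $\hat P$-distribution functions of $\Sigma$ and $\Sigma-a_kf_t(w_k)$. Both variables are convex functions of a random vector with a log-concave density. By Prékopa's theorem that marginals of log-concave functions are log-concave [21], $\Psi$ and $\Psi_k$ are log-concave.

The term $(\zeta_1^2+\zeta_2^2)/4$ is half of a noncentral $\chi^2_2$ variable. Its law is a Poisson mixture of gamma laws of shapes $1,2,\dots$. It is therefore distributed as a standard exponential variable plus an independent one. It follows that $\Psi$ and $\Psi_k$ are $C^1$, that $\Psi'\le1$, and that $e^y\Psi_k'(y)$ is nondecreasing.

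Thus $G(y)=\Psi_k(c-a_ky)$ has the shape required in Lemma 3.2. With $\mu=\mu_{\vartheta_k,a_k,t}$,

$$\mu(G(f_t))=\Psi(c),\qquad\mu(-G'(f_t))=a_k\Psi'(c).$$

If $\Psi(c)=0$, then $\Delta=0$. Otherwise define $N\ge0$ by $\Psi'(c)=N^\alpha\Psi(c)$. Lemma 3.2 applies to the terms of $\Delta$ with $k\ge N$. In the other terms the expectation is at least $-2\|h\|_\infty\Psi(c)$. Hence

$$\Delta\ge\Psi(c)\Big(\frac\kappa2N^\alpha\sum_{N\le k\le n}a_k^2-2\|h\|_\infty\sum_{k<N,\ k\le n}a_k\Big).\tag{15}$$

The last sum is at most $4\epsilon\min\{N,n\}^{1-\alpha}$. There are three cases.

- If $N\le1$, the last sum is empty, and $\Delta\ge0$.
- If $1<N\le n/M$, then
$$N^\alpha\sum_{N\le k\le n}a_k^2\ge\epsilon^2N^\alpha\int_{2N}^{MN}y^{-2\alpha}dy=\epsilon^2N^{1-\alpha}\int_2^My^{-2\alpha}dy.$$
So $\Delta\ge0$ by (12) and (15).
- If $N>n/M$, then $\Psi(c)\le N^{-\alpha}\le(M/n)^\alpha$. So $\Delta\ge-8\epsilon\|h\|_\infty M^\alpha n^{1-2\alpha}$.

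Integrating (14) over $t\in[0,\epsilon]$ and using (13), we obtain

$$E^{P_\theta}[(x-X^{n,\epsilon})^+]\le E^{P_\theta}[(x-X^{n,0})^+]+C_\theta\,n^{1-2\alpha}$$

with $C_\theta$ independent of $n$. Since $\alpha>1/2$, bounded convergence gives (2) under $P_\theta$; for $x\le0$ both sides vanish. Integrating over $\theta$ gives (2) in every hidden-drift model. ◇

## 4 Future Work

The improvement in Theorem 2.5 is valid for every subfamily of $\mathcal P$, but our proofs of efficiency use arbitrarily large drifts. For a bounded set of drifts the efficient set can be smaller, and we have not described it. In view of Theorem 2.9, an exact description of the measurable payoffs that are efficient for deterministic drifts is also open. Finally, the dominating payoff is obtained from a convex program. It would be useful to have it in closed form for the stop-loss rule, together with the size of the gain, and to compare it with portfolios that learn the drift, such as those of Bäuerle and MacKay [4].
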